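# Hidden Markov Models Approximate the Probability Clock at the Rate exp(−Θ(n log n))

Claude

*Autonomous unpublished manuscript*

## Summary

The probability clock is a 3-dimensional observable operator model (OOM) that no finite hidden Markov model (HMM) reproduces. We determine the size of this advantage. The least relative entropy rate between the clock and an HMM with $n$ states is $\exp(-\Theta(n\log n))$. Hence $\Theta(\log(1/\epsilon)/\log\log(1/\epsilon))$ states are necessary and sufficient for accuracy $\epsilon$.

The result extends to *renewal OOMs*, the binary OOMs in which one symbol resets the state. The lower bound holds for every renewal OOM that is not an HMM process and satisfies a Diophantine condition, which is automatic for algebraic parameters. The upper bound holds if, in addition, the waiting-time probabilities eventually stay within constant factors of a geometric sequence.

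For clocks, the upper limit of the constant in the exponent lies between $2\mu$ and $4\mu+4$, where $\mu$ is the irrationality exponent of the rotation number. For finite $\mu$ it equals $2\mu$ among HMMs whose tail decay rate exceeds the true one by a factor of at most $1+n^{-\mu-1/2}$. Without this restriction the exact constant remains open.

## 1 Introduction

An OOM describes a stochastic process by matrices with arbitrary real entries, and an HMM is the special case of nonnegative entries. The standard example separating the two classes is the *probability clock* of Jaeger [10]. One of its operators is a damped rotation by one radian, which the Perron–Frobenius theorem rules out for nonnegative matrices. Similar examples go back to Fox and Rubin [9] and to Dharmadhikari and Nadkarni [6].

Zhao and Jaeger [17, Section 5.1] used this process to test their error controlling algorithm. They trained OOMs and HMMs of dimensions 2 to 9 and compared normalized log-likelihoods. The OOMs led clearly in dimension 3, but only slightly in higher dimensions. The experiment does not tell whether the remaining lead comes from the training method or from the model class. So we ask how large a lead even a perfectly learnt OOM can have over the *best* HMM with $n$ states.

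Earlier lower bounds concern exact representation. Dmitriev and Dynkin [7] and Karpelevich [11] located the eigenvalues of nonnegative matrices, and their results give bounds on the order of a positive realization [3]. Baumann and Linnhoff-Popien [2] recently bounded the number of weakly damped eigenvalues of a Markov generator. Closest to our question, Fanizza, Lumbreras and Winter [8] bounded from below the size of HMMs that exactly realize noisy versions of clock-like processes. They left the approximate case open. As for upper bounds, storing the first $n$ waiting-time probabilities of the clock gives an exponentially small error. We know of no better construction and no quantitative lower bound for its approximation by HMMs.

The right order turns out to be $n^{-\Theta(n)}$. The proof has three ingredients.

- **Compensation.** A small cycle of states reproduces the rotation exactly, at the price of one slowly growing real mode. The remaining states cancel that mode to very high order.
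- **State deletion.** A good approximation may contain rarely used states whose contribution grows quickly, and these hide the Perron–Frobenius obstruction. We remove them at a controlled cost.
- **A tracking bound.** For almost every angle, a nonnegative system with $n$ states can follow the rotation for $n^{3+o(1)}$ steps and no longer.

Polygonal realizations [3] and bidiagonal chains [5] are classical building blocks. We also borrow the Bernstein–Walsh estimate for rational functions [15] and the Fejér kernel method for power sums [12].

Section 2 states the results and reduces them to a problem on sequences. Section 3 gives the construction. Section 4 develops state deletion and proves the general lower bound. Section 5 treats clocks, and Section 6 lists what is left open.

## 2 Renewal OOMs and the Main Results

### 2.1 The Basic Notions

An OOM $(\mathbb R^m,\{\tau_1,\tau_2\},w_0)$ assigns the probability $\mathbf 1^{\mathsf T}\tau_{a_t}\cdots\tau_{a_1}w_0$ to the word $a_1\cdots a_t$ over $\{1,2\}$. An *$n$-state HMM* $\mathfrak H$ is an OOM of dimension at most $n$ whose initial state is a probability vector and whose operators $\varphi_1,\varphi_2$ are nonnegative, with $\mathbf 1^{\mathsf T}(\varphi_1+\varphi_2)=\mathbf 1^{\mathsf T}$. These are the transition-emission HMMs of [17], and they include the state-emission HMMs. The HMMs we construct can be put in state-emission form with one extra state, which emits the symbol 2.

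Fix a target process. Let $K_t(\mathfrak H)$ be the relative entropy of the law of its first $t$ symbols with respect to their law under $\mathfrak H$. Put

$$D(\mathfrak H)=\liminf_{t\to\infty}K_t(\mathfrak H)/t,\qquad D_n=\inf\{D(\mathfrak H):\mathfrak H\text{ is an }n\text{-state HMM}\}.$$

Logarithms are natural. Thus $D_n/\log 2$ is the least possible loss in the expected normalized log-likelihood used in [17].

**Definition 1** *A renewal OOM is an OOM in which $\tau_2$ maps every vector to a multiple of $w_0$ and the symbol 2 occurs with probability one.*

Its output consists of independent blocks $1^k2$. The *gap* $k\ge0$ has probability $p_k=\mathbf 1^{\mathsf T}\tau_2\tau_1^kw_0$, so the *gap law* $p$ satisfies a linear recurrence. The *roots* of such a sequence are the characteristic roots of its minimal recurrence. The *phases* are the numbers $\lambda/|\lambda|$ for nonzero roots $\lambda$. Since $p$ is summable, its roots have modulus below 1, and the mean block length $\bar m$ is finite.

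**Definition 2** *The gap law $p$ is*

1. *Diophantine if there are $c,\kappa>0$ such that every product $\xi=\prod_l\omega_l^{h_l}\ne1$ of integer powers of its phases satisfies $|\xi-1|\ge c\,(\max_l|h_l|)^{-\kappa}$;*
2. *regular if, for some $r>0$, the ratio $p_k/r^k$ lies between two positive constants for all large $k$;*
3. *a clock if $p_k=a\,r^k[1+b\cos(k\theta+\theta_0)]$, where $0<b<1$ and $\alpha=\theta/2\pi$ is irrational.*

By Baker's theorem on linear forms in logarithms [1], the first condition holds whenever the roots are algebraic.

We write $\|x\|$ for the distance from $x$ to the nearest integer. The *irrationality exponent* $\mu$ of $\alpha$ is the supremum of the $\nu$ for which $\|j\alpha\|<j^{1-\nu}$ has infinitely many solutions $j\ge 1$. One has $2\le\mu\le\infty$, and $\mu=2$ for almost every $\alpha$.

The spectral radius is denoted by $\rho(\cdot)$. The letters $c,C$ denote positive constants that may depend on the target process and on other fixed parameters, but never on $n$.

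### 2.2 Statement of the Results

**Proposition 1 (the approximation theorem)** *Consider a renewal OOM with a Diophantine gap law whose process is not generated by any HMM. For all large $n$,*

1. *$D_n\ge n^{-Cn}$;*
2. *$D_n\le n^{-cn}$, provided the gap law is also regular.*

For clocks the constants can be made explicit. Put $X_n=\log(1/D_n)/(n\log n)$.

**Proposition 2 (the clock theorem)** *For a clock with irrationality exponent $\mu$,*

$$\liminf X_n\ge\frac{2\mu}{\mu-1},\qquad 2\mu\le\limsup X_n\le4\mu+4,\tag{2.1}$$

*where the first bound means 2 if $\mu=\infty$.*

*If $\mu<\infty$, define $X_n^*$ like $X_n$, but admit only HMMs with $\rho(\varphi_1)\le r(1+n^{-\mu-1/2})$. Then $\limsup X_n^*=2\mu$, and $X_n^*\to4$ if $\mu=2$.*

Clocks with $\mu=\infty$ therefore show that the Diophantine condition cannot be dropped from the lower bound of Proposition 1.

### 2.3 From Processes to Sequences

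Call a sequence $g$ *$n$-positive* if $g_k=u^{\mathsf T}A^kv$ for all $k\ge0$, with $u,A,v$ nonnegative and of order at most $n$. Then $g_k$ is the total weight of the paths of length $k$ in a weighted graph. Orders add when sequences are added. Prepending a nonnegative term costs one state.

*Trimming* deletes the states that lie on no path of positive weight. After trimming, every entry of $A^k$ is at most a constant times $g_{k+j}$ for some fixed $j$. So $g_k=O(R^k)$ then implies $\rho(A)\le R$.

We use one theorem on exact realization.

**Soittola's theorem** [14, 4]. *A nonnegative real sequence satisfying a linear recurrence is $n$-positive for some $n$ if it is eventually zero, or if exactly one of its distinct roots has maximal modulus.*

For an HMM $\mathfrak H$ put

$$\epsilon(\mathfrak H)=\inf_w\sum_k\big|p_k-\mathbf 1^{\mathsf T}\varphi_2\varphi_1^kw\big|,$$

where $w$ ranges over probability vectors.

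**Proposition 3** *(a) Every HMM satisfies $D(\mathfrak H)\ge\epsilon(\mathfrak H)^2/(2\bar m)$.*

*(b) Let $q_k=u^{\mathsf T}A^kv$ be $n$-positive and summable, with $q_k>0$ whenever $p_k>0$. Then there is an $n$-state HMM with $\rho(\varphi_1)\le\rho(A)$ and*

$$K_t(\mathfrak H)\le t\sum_{k:q_k>0}(p_k-q_k)^2/q_k\quad\text{for all }t.$$

*Proof.* By the chain rule, $K_t$ is the expected sum of $t$ nonnegative one-step relative entropies. We group these terms by blocks.

(a) We may assume that $K_t<\infty$ for all $t$. At the start of a block, $\mathfrak H$ has some conditional state distribution $w$. It gives the next gap the probabilities $q_k=\mathbf 1^{\mathsf T}\varphi_2\varphi_1^kw$.

Fix $K$. In conditional expectation, the first $K$ steps of the block contribute the relative entropy between the two laws of $\min(\text{gap},K)$. The $\ell^1$ distance of these laws is at least $\epsilon(\mathfrak H)-2\sum_{k\ge K}p_k$. By Pinsker's inequality, the contribution is at least

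$$\tfrac12\Big(\epsilon(\mathfrak H)-2\sum_{k\ge K}p_k\Big)_+^2.$$

The expected number of blocks starting by time $t-K$ is $t/\bar m+o(t)$. Let $t\to\infty$ and then $K\to\infty$.

(b) Trim the realization. Then $h=\sum_kA^kv$ is finite and positive, and $Ah+v=h$. Put $H=\operatorname{diag}(h)$ and $Z=\sum_kq_k$. The HMM with initial state $w=Hu/Z$ and operators

$$\varphi_1=HA^{\mathsf T}H^{-1},\qquad \varphi_2=w\,v^{\mathsf T}H^{-1}$$

generates independent blocks with gap law $q/Z$. At most $t$ blocks are started in $t$ steps. Using $\log x\le x-1$, each contributes at most

$$\sum p_k\log\frac{p_k}{q_k}+\log Z\le\sum\frac{p_k^2}{q_k}-2+Z=\sum\frac{(p_k-q_k)^2}{q_k}.\qquad\square$$

Taking $q=p$ shows that the target is an HMM process whenever $p$ is $n$-positive.

## 3 The Compensation Construction

### 3.1 Cancelling a Growing Mode

An irrational rotation becomes realizable once a slightly faster real mode $(1+\gamma)^k$ is added to it. This mode cannot be subtracted again exactly, because $a-a'(1+\gamma)^k$ is eventually negative. A chain of $J$ states nevertheless subtracts it with an error of order $(CJ\gamma)^J$.

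**Proposition 4** *Fix $0<r<1$, $a>a'>0$ and $k_1\ge0$. There is a constant $C$ with the following property. Suppose that*

$$p_{k_1+k}=r^k\big[y_k+a-a'(1+\gamma)^k\big]\qquad(k\ge0),\tag{3.1}$$

*where $\gamma\ge0$ and $y$ is $N$-positive with matrix $A_y$. If $J\ge1$ and $CJ\gamma\le1$, then some HMM with $N+J+k_1+1$ states satisfies*

$$K_t\le t\,C\,(CJ\gamma)^{2J}\quad\text{for all }t,\qquad \rho(\varphi_1)\le r\max\{1,\rho(A_y)\}.$$

*Proof.* The case $\gamma=0$ follows from Proposition 3(b), so let $\gamma>0$. Put

$$a_1=(a+a')/2,\qquad \eta=J\gamma/\log(a_1/a').$$

Choose $0<s\le1$ with $r(1+s)^2<1$. Take $C$ so large that $\eta+\gamma\le sCJ\gamma$; in particular $\eta\le1$. The binomial theorem gives

$$a_1-a'(1+\gamma)^k=\sum_{j=0}^k\binom kj(1-\eta)^{k-j}c_j,\qquad c_j=a_1\eta^j-a'(\eta+\gamma)^j.$$

For $j<J$ we have $(1+\gamma/\eta)^j\le e^{J\gamma/\eta}=a_1/a'$, so $c_j\ge0$. The sum $h_k$ of the terms with $j<J$ is therefore $J$-positive. Its matrix has $1-\eta$ on the diagonal and 1 on the superdiagonal. The vector $u$ is the first unit vector, and $v=(c_0,\dots,c_{J-1})^{\mathsf T}$.

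For $j\ge J$ we have $|c_j|\le a_1(\eta+\gamma)^j\le a_1s^j(CJ\gamma)^J$. So the omitted terms sum in absolute value to at most $a_1(CJ\gamma)^J(1+s)^k$.

Define $q_k=p_k$ for $k<k_1$, and

$$q_{k_1+k}=r^k[y_k+h_k+(a-a_1)].$$

This sequence is $(N+J+k_1+1)$-positive and summable. Moreover

$$\frac{(p_{k_1+k}-q_{k_1+k})^2}{q_{k_1+k}}\le\frac{a_1^2}{a-a_1}(CJ\gamma)^{2J}\big[r(1+s)^2\big]^k.$$

Sum over $k$ and apply Proposition 3(b). $\square$

### 3.2 Approximating a Clock

Let $n$ be large, and put

$$N=\lfloor n/\log n\rfloor,\qquad \delta_N=\min_{1\le j\le N}\|j\alpha\|/j\le\frac1{2N}.$$

The minimizing $j$ has a multiple $S$ in $(N/2,N]$. Hence $\theta=2\pi P/S\pm\vartheta$ for an integer $P$, where $\vartheta=2\pi\delta_N\le\pi/S$.

With $\zeta=e^{2\pi\mathrm i/S}$ we have $e^{\mathrm i\theta}=\zeta^P(c_0+c_1\zeta^{\pm1})$, where

$$c_0=\frac{\sin(2\pi/S-\vartheta)}{\sin(2\pi/S)}\ge0,\qquad c_1=\frac{\sin\vartheta}{\sin(2\pi/S)}\ge0.$$

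Define $\gamma$ by

$$1+\gamma=c_0+c_1=\frac{\cos(\pi/S-\vartheta)}{\cos(\pi/S)}.$$

Then $0\le\gamma\le\vartheta\tan(\pi/S)\le C\delta_N/N$.

Let $A$ be the matrix indexed by $\mathbb Z/S\mathbb Z$ with nonzero entries $A_{j,j+P}=c_0$ and $A_{j,j+P\pm1}=c_1$. It has the eigenvectors $\mathbf 1$ and $(\zeta^j)_j$, with eigenvalues $1+\gamma$ and $e^{\mathrm i\theta}$. Start in state 0 and take $v_j=ab[1+\cos(2\pi j/S+\theta_0)]\ge0$. This realizes

$$y_k=ab(1+\gamma)^k+ab\cos(k\theta+\theta_0).\tag{3.2}$$

So eqn (3.1) holds with $k_1=0$ and $a'=ab$. Proposition 4 with $J=n-N-1$ yields an $n$-state HMM with

$$K_t/t\le C\,(C\delta_N\log n)^{2(n-N-1)},\qquad \rho(\varphi_1)\le r(1+C\delta_N/N).\tag{3.3}$$

Consequently

$$X_n\ge(2-o(1))\frac{\log(1/\delta_N)}{\log N}-o(1).$$

As $n$ grows, $N$ takes every large integer value. By the definition of $\mu$, the ratio $\log(1/\delta_N)/\log N$ has upper limit at least $\mu$. Its lower limit is always at least 1.

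Suppose now that $\mu<\mu'<\infty$. Dirichlet's theorem supplies $j\le N$ with $cj^{1-\mu'}\le\|j\alpha\|\le1/N$. Hence

$$\delta_N\le1/(jN)\le CN^{-\mu'/(\mu'-1)}.$$

This proves the two lower estimates for $X_n$ in (2.1).

For finite $\mu$, we have $\delta_N\le n^{-\mu+o(1)}$ along a subsequence, and along all $n$ if $\mu=2$. On this sequence the HMM in (3.3) eventually satisfies the restriction defining $X_n^*$. Therefore

$$\limsup X_n^*\ge2\mu,\qquad\text{and}\qquad\liminf X_n^*\ge4\ \text{ if }\mu=2.\tag{3.4}$$

### 3.3 Approximating a Regular Gap Law

We now prove part 2 of Proposition 1. Since $f_k=p_k/r^k$ is bounded, it has the form

$$f_k=a_0+o_k+t_k,\qquad o_k=\sum_{l=1}^db_l\omega_l^k.$$

Here the $\omega_l\ne1$ are distinct phases, and the roots of $t$ lie in the open unit disc. We have $d\ge1$, since otherwise Soittola's theorem would make the target an HMM process.

Every value of $o$ is a limit point of $o$, and $o$ has mean zero. So regularity gives a number $0<\beta<a_0$ with $a_0+o_k\ge\beta$ for all $k$. Choose $k_1$ such that $|t_k|\le\beta/4$ for $k\ge k_1$. For any $\gamma\ge0$,

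$$f_{k_1+k}=\big[(a_0-\beta)(1+\gamma)^k+o_{k_1+k}\big]+\big[\tfrac\beta2+t_{k_1+k}\big]+\big(a_0-\tfrac\beta2\big)-(a_0-\beta)(1+\gamma)^k.\tag{3.5}$$

Both square brackets are nonnegative. By Soittola's theorem, the second is realized by a fixed number of states. We shall realize the first with at most $n/2$ states, for some $\gamma\le Cn^{-1-c}$.

*A return time.* Put $x_k=(\omega_1^k,\dots,\omega_d^k)$. For an integer $H\ge1$, expand

$$\Phi(k)=\prod_{l=1}^d\Big|\frac{1+\omega_l^k}2\Big|^{2H}=\sum_{h\in\{-H,\dots,H\}^d}\Phi_h\prod_l\omega_l^{h_lk}.$$

The coefficients $\Phi_h$ are nonnegative and sum to 1, and $\Phi_0\ge(2H+1)^{-d}$. Sum the geometric series and use the Diophantine condition. This shows that the average of $\Phi$ over the integers in $[n/4,n/2]$ is at least $(2H+1)^{-d}-CH^\kappa/n$.

Take $H=\lfloor n^{1/(\kappa+d+1)}\rfloor$. For large $n$, some $S\in[n/4,n/2]$ then has $\Phi(S)\ge\frac12(2H+1)^{-d}$. The factors of $\Phi(S)$ equal $(1-|1-\omega_l^S|^2/4)^H\le1$. It follows that

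$$|x_S-x_0|^2\le C(\log H)/H\le Cn^{-2c}.$$

*A nonnegative recurrence.* Let $V$ be the real span of the $x_k$. A real linear functional that is nonnegative on all $x_k$ yields a bounded nonnegative exponential sum of mean zero. Its mean square is then zero, so it vanishes identically.

Hence the convex cone generated by the $x_k$ is all of $V$. Finitely many of them, say $x_0,\dots,x_{k_2-1}$, already generate it. We can therefore write

$$x_S=x_0+\sum_{j<k_2}w_jx_j,\qquad w_j\ge0,\qquad W:=\sum_jw_j\le C|x_S-x_0|.$$

The polynomial $z^S-1-\sum_{j<k_2}w_jz^j$ vanishes at every $\omega_l$. It is nonpositive at $z=1$, so it also has a real root $1+\gamma\ge1$. For $S\ge2k_2$ this root satisfies $(1+\gamma)^{S/2}\le1+W$. Thus $\gamma\le2W/S\le Cn^{-1-c}$.

For this $\gamma$, the first bracket of (3.5) is a nonnegative solution of a recurrence of order $S$ with nonnegative coefficients. The companion matrix shows that it is $S$-positive.

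Proposition 4 with $J=\lfloor n/4\rfloor$ now gives $D_n\le C(Cn^{-c})^{2J}$ for large $n$. This proves part 2 of Proposition 1. $\square$

## 4 The State Deleting Procedure

After division by $r^k$, an approximation of $p$ becomes an $n$-positive sequence $g$ with $|g_k-f_k|\le\epsilon R^k$, where $R=1/r$. When $\epsilon=n^{-Kn}$, this is informative for only $O(n\log n)$ steps. The obstruction to an irrational rotation may appear only after a much larger power of $n$ steps. In this section we extend the range of the approximation.

Throughout Subsections 4.1 and 4.2, $f$ is a real sequence satisfying a recurrence of order $m$ whose roots lie in the closed unit disc. For $g_k=u^{\mathsf T}A^kv$ with $u,A,v\ge0$, and for $x>\max\{1,\rho(A)\}$, define

$$E(z)=\sum_k(g_k-f_k)z^{-k},\qquad\mathcal E(x)=\max_{|z|=x}|E(z)|,$$

$$\Delta(x)=(1-1/x)^m\det(I-A/x).$$

### 4.1 Moving the Circle Inward

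Let $A$ have order $n$. List its eigenvalues and the $m$ roots of the recurrence as $\lambda_1,\dots,\lambda_{n+m}$. Then $E(z)\prod_j(z-\lambda_j)$ is a polynomial.

Let $\max\{1,\rho(A)\}<x'<x$. The function

$$E(z)\prod_j\frac{x(z-\lambda_j)}{x^2-\bar\lambda_jz}$$

is analytic on $|z|\le x$ and has modulus $|E(z)|$ on the boundary. By the maximum principle,

$$|E(z)|\le\mathcal E(x)\prod_j\frac{|x^2-\bar\lambda_jz|}{x\,|z-\lambda_j|}\qquad(|z|=x').\tag{4.1}$$

Since $A$ is nonnegative, the product can be bounded by real determinants.

**Proposition 5** *The functions $\Delta(x)$ and $x^{n+m}\Delta(x)^2\mathcal E(x)$ are nondecreasing in $x$, and $0<\Delta(x)\le1$.*

*Proof.* We have

$$-\log\Delta(x)=\sum_{k\ge1}(m+\operatorname{tr}A^k)\,x^{-k}/k,$$

and all coefficients are nonnegative. This gives the claims on $\Delta$.

For $z=x'e^{\mathrm i\psi}$, the logarithm of the product in (4.1) equals

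$$(n+m)\log\frac x{x'}+\operatorname{Re}\sum_{k\ge1}\frac{e^{-\mathrm ik\psi}}k\Big(\sum_j\lambda_j^k\Big)\big(x'^{-k}-x'^kx^{-2k}\big).$$

Here $|\sum_j\lambda_j^k|\le m+\operatorname{tr}A^k$. Also, by the inequality of arithmetic and geometric means,

$$0\le x'^{-k}-x'^kx^{-2k}\le2(x'^{-k}-x^{-k}).$$

So the product is at most $(x/x')^{n+m}\Delta(x)^2/\Delta(x')^2$. $\square$

### 4.2 Deleting States

The circle cannot be moved past $\rho(A)$. When it comes close, however, some state is revisited so often that its total weight must be small. We delete that state, that is, its row and column, and continue.

**Proposition 6 (the deletion theorem)** *Fix $m$ and $R>1$. Let $g$ be $n$-positive with $|g_k-f_k|\le\epsilon R^k$ for all $k$. Let $0<\gamma\le1$, and let $T\ge3$ be an integer with*

$$\sum_{k\ge T}|f_k|e^{-\gamma k}\le\epsilon.$$

*Then deleting states from a realization of $g$ produces one with $\rho(A)<e^\gamma$ and*

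$$\mathcal E(e^\gamma)\le\epsilon\,\gamma^{-2m}\,(CT^2\log T)^n,\tag{4.2}$$

*where $C$ depends only on $m$ and $R$.*

*Proof.* Trim the realization, so that $\rho(A)\le R$. For the current matrix $A$, define

$$\Gamma_i(x)=\sum_k(A^k)_{ii}\,x^{-k},\qquad \mathcal I=x^{n+m}\Delta(x)^2\big(\mathcal E(x)+\epsilon\big).$$

The exponent $n+m$ in $\mathcal I$ stays fixed when states are deleted. Recall that $(A^k)_{ii}\le\rho(A)^k$.

*The procedure.* Start at $x=3R$. There all $\Gamma_i\le3/2$, and $\mathcal I\le\frac52(3R)^{n+m}\epsilon$. Decrease $x$ continuously to $e^\gamma$. Whenever some $\Gamma_i(x)$ reaches $2T$, delete state $i$ before continuing.

A deletion can only decrease the other $\Gamma_j$, so $\Gamma_j\le2T$ holds throughout. We also have

$$\sum_i\Gamma_i(x)=\sum_\lambda(1-\lambda/x)^{-1}\ge(1-\rho(A)/x)^{-1},$$

because $\rho(A)$ is an eigenvalue and every term has positive real part. Hence $x$ always stays strictly above $\rho(A)$. By Proposition 5, $\mathcal I$ does not increase between deletions.

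*The cost of one deletion.* Suppose that $\Gamma_i(x)=2T$. By Cramer's rule, deleting $i$ multiplies $\Delta(x)$ by $2T$.

The deletion subtracts from $g_k$ the weight $d_k$ of the paths of length $k$ that visit $i$. Split each such path at its first and last visits to $i$. Then $\sum_kd_kx^{-k}$ is a product of three nonnegative series, and the middle one is $\Gamma_i(x)$.

Every term of $\Gamma_i(x)$ is at most 1. So its terms with $k\ge T$ make up at least half of its value $2T$. It follows that

$$\sum_kd_kx^{-k}\le2\sum_{k\ge T}d_kx^{-k}\le2\sum_{k\ge T}g_kx^{-k}\le2\epsilon+2\Big|\sum_{k\ge T}(g_k-f_k)x^{-k}\Big|.$$

The last sum is $E(x)$ minus a Fourier partial sum of $E$ on the circle $|z|=x$. The $L^1$ bound for the Dirichlet kernel shows that it is at most $C(\log T)\,\mathcal E(x)$ in absolute value.

Thus the deletion multiplies $\mathcal E+\epsilon$ by at most $C\log T$. It multiplies $\mathcal I$ by at most $CT^2\log T$.

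*The final estimate.* Suppose that $j$ deletions have occurred when $x$ reaches $e^\gamma$. Applying Cramer's rule successively to the remaining states gives

$$\det(I-A/x)^{-1}\le(2T)^{n-j}.$$

Also $1-e^{-\gamma}\ge\gamma/2$. Therefore

$$\mathcal E(e^\gamma)\le\frac{\mathcal I}{\Delta(e^\gamma)^2}\le\tfrac52(3R)^{n+m}\epsilon\,(CT^2\log T)^j\,(2T)^{2(n-j)}\,(2/\gamma)^{2m}.$$

This implies (4.2). $\square$

### 4.3 The Lower Bound for Renewal OOMs

We need a crude bound of Dmitriev–Dynkin type [7], and include its proof.

**Proposition 7** *Let $\lambda\ne0$ be an eigenvalue of a nonnegative matrix $A$ of order at most $n$, and let $x>\rho(A)$. Then, for some $1\le j\le n$, the number $j\arg\lambda$ is within $n\arccos\big((|\lambda|/x)^n\big)$ of $2\pi\mathbb Z$.*

*Proof.* Conjugate $A/x$ by the diagonal matrix with positive diagonal $(xI-A)^{-1}\mathbf 1$. The result has row sums at most 1 and has the eigenvalue $\xi=\lambda/x$. Take a corresponding eigenvector $z$ with $\max_i|z_i|=|z_{i_0}|=1$.

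Each $\xi z_i$ is a convex combination of 0 and the coordinates of $z$. So if $z_i\ne0$, some coordinate has a component of at least $|\xi z_i|$ in the direction of $\xi z_i$.

Choosing such coordinates repeatedly gives $i_0,\dots,i_n$ with $|z_{i_k}|\ge|\xi|^k$. The angle between $z_{i_{k+1}}$ and $\xi z_{i_k}$ has cosine at least $|\xi|^n$. Two of the indices coincide. Add the angles between them. $\square$

*Proof of part 1 of Proposition 1.* Choose $M$ such that every phase of $p$ that is a root of unity has $M$-th power 1.

An interleaving of $M$ positively realizable sequences is positively realizable, by adding a counter modulo $M$ to the state. Since the target is not an HMM process, some subsequence $(p_{Mk+k_0})_k$ has no positive realization. By Soittola's theorem it has at least two distinct roots of maximal modulus $r\in(0,1)$.

Write this subsequence as $r^kf_k$. Then $f$ has its roots in the closed unit disc, and one of them is a number $\omega\ne1$ of modulus 1. By the choice of $M$, $\omega$ is not a root of unity. The Diophantine condition gives

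$$|\omega^j-1|\ge cj^{-\kappa}\qquad(j\ge1).\tag{4.3}$$

Let $\chi_f$ be the minimal polynomial of $f$, of degree $m$. Fix an integer $\nu>2\kappa+3$, and put

$$\gamma=n^{-\nu},\qquad T=n^{\nu+2},\qquad\epsilon=n^{-(3\nu+6)n}.$$

Suppose that an $n$-state HMM has $\epsilon(\mathfrak H)<\epsilon$. For a suitable $w$, the sequence

$$g_k=r^{-k}\mathbf 1^{\mathsf T}\varphi_2\varphi_1^{Mk+k_0}w$$

is $n$-positive and satisfies $|g_k-f_k|\le\epsilon r^{-k}$. For large $n$,

$$\sum_{k\ge T}|f_k|e^{-\gamma k}\le C\gamma^{-m}e^{-n^2/2}\le\epsilon.$$

So Proposition 6 gives a realization with $\rho(A)<e^\gamma$ and $\mathcal E(e^\gamma)\le n^{-(\nu+1)n}$.

Let $\chi_A$ be the characteristic polynomial of this $A$. The polynomial $\chi_A\chi_fE$ is bounded by $(2e)^{n+m}\mathcal E(e^\gamma)$ on the circle $|z|=e^\gamma$, and hence also at $\omega$. Its value at $\omega$ is $-\chi_A(\omega)B(\omega)$, where $B(z)=\chi_f(z)\sum_kf_kz^{-k}$ is a polynomial. By minimality of $\chi_f$, $B(\omega)$ is a nonzero constant. Consequently

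$$|\chi_A(\omega)|\le C^nn^{-(\nu+1)n}<\gamma^n.$$

Thus $A$ has an eigenvalue within distance $\gamma$ of $\omega$. Proposition 7 with $x=e^\gamma$ supplies $1\le j\le n$ such that

$$|\omega^j-1|\le Cn^{3/2}\gamma^{1/2}=Cn^{(3-\nu)/2}.$$

For large $n$ this contradicts (4.3). Hence $\epsilon(\mathfrak H)\ge n^{-(3\nu+6)n}$ for every $n$-state HMM, and Proposition 3(a) completes the proof. $\square$

## 5 Lower Bounds for Clocks

Passing to eigenvalues loses powers of $n$. For clocks we use a direct argument instead. In this section

$$f_k=1+b\cos(k\theta+\theta_0),\qquad\omega=e^{\mathrm i\theta},\qquad\sigma_n=\min_{1\le j\le2n}\|j\alpha\|.$$

### 5.1 How Long Can n States Keep Time?

**Proposition 8 (the tracking theorem)** *If $g$ is $n$-positive, $L$ is a positive integer and $|g_k-f_k|\le b/8$ for $0\le k\le3L$, then*

$$L\le\frac{170\,n^2}{b\,\sigma_n}.$$

The idea is to attach a phase to every state. If the rotation is followed for too long, the distribution of these phases is nearly rotation invariant. A distribution with only $n$ atoms cannot be.

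*Proof.* Suppose that $L$ is larger than stated.

*Step 1: two elementary inequalities.* For $j\ge0$ define $\Lambda_j(se^{\mathrm i\psi})=se^{\mathrm ij\psi}$, where $s\ge0$. For $j\ge1$ this map is $j$-Lipschitz, since $|\sin(j\psi/2)|\le j|\sin(\psi/2)|$. It also satisfies

$$\Big|\sum_l\Lambda_j(w_l)-\Lambda_j\Big(\sum_lw_l\Big)\Big|\le j^2\Big(\sum_l|w_l|-\Big|\sum_lw_l\Big|\Big).\tag{5.1}$$

To check this, rotate the $w_l$ so that their sum is real and nonnegative, and put $\psi_l=\arg w_l$. The left side is then the modulus of

$$\sum_l|w_l|\big(e^{\mathrm ij\psi_l}-\cos\psi_l-\mathrm ij\sin\psi_l\big).$$

The bound $|e^{\mathrm ij\psi}-1-j(e^{\mathrm i\psi}-1)|\le j(j-1)(1-\cos\psi)$ shows that each bracket has modulus at most $(j^2-1)(1-\cos\psi_l)$. This gives (5.1).

*Step 2: choosing a time.* Write $g_k=u^{\mathsf T}A^kv$, and define

$$y_s^{\mathsf T}=\sum_{l<L}u^{\mathsf T}A^{s+l},\qquad z_t=\sum_{k<L}\omega^{-k}A^{t+k}v,\qquad M_j(s,t)=y_s^{\mathsf T}\Lambda_j(z_t).$$

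Here $\Lambda_j$ and $|\cdot|$ act on vectors coordinatewise. We use only $s+t\le L$. All terms $g_k$ that occur below have $k\le3L$, and so are at most 3.

Summing geometric series gives

$$\Big|\sum_{k<L}\omega^{-k}f_{l+k}\Big|\ge\frac{bL}2-\frac1{\sigma_n}\ge\frac{3bL}8\quad\text{for every }l.$$

It follows that

$$\frac{bL^2}4\le\sum_{l<L}\Big|\sum_{k<L}\omega^{-k}g_{s+t+l+k}\Big|\le M_0(s,t)\le3L^2.\tag{5.2}$$

The differences

$$M_0(s+1,t)-M_0(s,t+1)=y_s^{\mathsf T}\big(A|z_t|-|Az_t|\big)$$

are nonnegative. Over the $L$ pairs with $s+t=L-1$, they sum to $M_0(L,0)-M_0(0,L)\le3L^2$. Fix one such pair whose difference is at most $3L$.

*Step 3: near invariance.* Let $j\ge1$. Applying (5.1) to each row of $A$ gives

$$|M_j(s+1,t)-M_j(s,t+1)|\le3j^2L.$$

The window sums telescope:

$$y_{s+1}^{\mathsf T}-y_s^{\mathsf T}=u^{\mathsf T}A^{s+L}-u^{\mathsf T}A^s,\qquad z_{t+1}-\omega z_t=\omega^{1-L}A^{t+L}v-\omega A^tv.$$

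Use these identities, the Lipschitz bound and $\Lambda_j(\omega w)=\omega^j\Lambda_j(w)$. They give

$$|M_j(s+1,t)-M_j(s,t)|\le6L,\qquad|M_j(s,t+1)-\omega^jM_j(s,t)|\le6jL.$$

Adding the three estimates, we obtain

$$|1-\omega^j|\,|M_j(s,t)|\le15j^2L.\tag{5.3}$$

*Step 4: counting atoms.* The ratios $F_j=M_j(s,t)/M_0(s,t)$ are the Fourier coefficients of a probability measure on the circle with at most $n$ atoms. It puts the mass $\pi_i=y_s(i)|z_t(i)|/M_0(s,t)$ at $\arg z_t(i)$.

By (5.2), (5.3) and $|1-\omega^j|\ge4\|j\alpha\|$,

$$|F_j|\le\frac{60n^2}{bL\,\|j\alpha\|}\qquad(1\le j<2n).$$

The points $j\alpha$ with $0\le j<2n$ are $\sigma_n$-separated modulo 1. Hence $\sum_{j=1}^{2n-1}\|j\alpha\|^{-2}\le4/\sigma_n^2$.

On the other hand, the Fejér kernel of order $2n$ is nonnegative and has the value $2n$ at zero. Therefore

$$1+2\sum_{j=1}^{2n-1}|F_j|^2\ge\sum_{|j|<2n}\Big(1-\frac{|j|}{2n}\Big)|F_j|^2\ge2n\sum_i\pi_i^2\ge2.$$

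Together these estimates give $L\le60\sqrt8\,n^2/(b\sigma_n)<170n^2/(b\sigma_n)$, a contradiction. $\square$

*A remark on sharpness.* If $\mu=2$, the bound is $n^{3+o(1)}$. Divide the sequence (3.2) by $a$ and add the constant $1-b$. The result stays within $b/8$ of $f_k$ for $k\le1/(9\gamma)$, and $\gamma\le n^{-3+o(1)}$. So the exponent 3 is exact.

### 5.2 Completing the Proof of the Clock Theorem

Let $\mu<\mu'<\infty$, and put

$$L=\lceil n^{1+\mu'}\rceil,\qquad\gamma=n/L,\qquad R=1/r.$$

Since $\sigma_n\ge n^{1-\mu-o(1)}$, this $L$ exceeds the bound of Proposition 8 for large $n$.

Consider any $n$-positive sequence with $\rho(A)<e^\gamma$. Cauchy's estimate gives $|g_k-f_k|\le e^{3n}\mathcal E(e^\gamma)$ for $k\le3L$. Proposition 8 therefore forces

$$\mathcal E(e^\gamma)>\tfrac b8\,e^{-3n}.\tag{5.4}$$

Now fix $K>0$, put $\epsilon=n^{-Kn}$, and suppose that an $n$-state HMM has $\epsilon(\mathfrak H)<a\epsilon$. For a suitable $w$, the sequence

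$$g_k=a^{-1}r^{-k}\mathbf 1^{\mathsf T}\varphi_2\varphi_1^kw$$

is $n$-positive and satisfies $|g_k-f_k|\le\epsilon R^k$.

*Arbitrary HMMs.* Take $T=\lceil L\log^2n\rceil$. For large $n$,

$$\sum_{k\ge T}|f_k|e^{-\gamma k}\le(4/\gamma)e^{-n\log^2n}\le\epsilon.$$

Proposition 6 with $m=3$ produces a realization with

$$\mathcal E(e^\gamma)\le n^{(2\mu'+2-K+o(1))n}.$$

If $K>2\mu'+2$, this contradicts (5.4). So for such $K$ and large $n$, Proposition 3(a) gives $D_n\ge cn^{-2Kn}$. Letting $\mu'\downarrow\mu$ yields $\limsup X_n\le4\mu+4$.

*HMMs with restricted decay rate.* Take $\mu'<\mu+\frac12$. The matrix $A=\varphi_1/r$ has $\rho(A)\le1+n^{-\mu-1/2}\le1+\gamma/2$ for large $n$. No deletion is needed.

Apply (4.1) with $x=3R$ and $x'=e^\gamma$. Each factor is at most $12R/\gamma$, and $\mathcal E(3R)\le\frac32\epsilon$. Hence

$$\mathcal E(e^\gamma)\le\tfrac32\,\epsilon\,(12R/\gamma)^{n+3}=n^{(\mu'-K+o(1))n}.$$

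This contradicts (5.4) as soon as $K>\mu'$. Proposition 3(a) now gives $\limsup X_n^*\le2\mu$. Together with Subsection 3.2 and eqn (3.4), this proves Proposition 2. $\square$

### 5.3 The Probability Clock

In the model of [17, Section 5.1], $\tau_2$ resets the state to $w_0$, and

$$\mathbf 1^{\mathsf T}\tau_1^kw_0=2^{-k}(3+\sin k+\cos k)/4.$$

Taking differences gives

$$p_k=\tfrac38\,2^{-k}\big[1+b\cos(k+\theta_0)\big],\qquad b=\tfrac{\sqrt2}3\sqrt{5-4\cos1}\approx0.794,$$

for a suitable $\theta_0$. This is a clock with $\alpha=1/(2\pi)$, so $\mu$ is the irrationality exponent of $\pi$.

Zeilberger and Zudilin [16] proved that $\mu<7.104$. Proposition 2 thus gives

$$n^{-33n}\le D_n\le n^{-2.3n}\qquad\text{for all large }n.$$

A recent preprint [13] establishes $\mu=2$. With that result the bounds become

$$n^{-(12+o(1))n}\le D_n\le n^{-(4-o(1))n}.$$

Among HMMs with $\rho(\varphi_1)\le\frac12(1+n^{-5/2})$, the optimum is then exactly $n^{-(4+o(1))n}$.

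The estimate (3.3) holds for every sample length $t$. Let $\mu=2$ and fix $\delta>0$. By Pinsker's inequality, there are HMMs with $(\frac14+\delta)\log t/\log\log t$ states whose law on $t$ symbols converges in total variation to that of the clock. No test based on such a sample can tell the two models apart asymptotically.

## 6 Conclusion

On the probability clock, the lead of a perfectly learnt OOM over the best $n$-state HMM is $\exp(-\Theta(n\log n))$ per symbol. The lower bound shows that no HMM training method can close the gap faster. The construction shows that no improvement of an OOM learning algorithm can secure a larger lead over that HMM. The same order holds for all regular Diophantine renewal OOMs that are not HMM processes. These statements are asymptotic in $n$, and they do not say whether the EM algorithm finds the good HMMs.

Two questions remain. The first is whether $\limsup X_n=2\mu$ holds without the restriction on $\rho(\varphi_1)$. The whole difference between $2\mu$ and $4\mu+4$ arises in Proposition 6. The second concerns gap laws that are not regular, such as the laws proportional to $r^k\sin^2(k\theta/2)$ in [6, 9]. Our lower bound applies to them when the angle is Diophantine. Our construction does not, because it needs a positive margin in which to cancel the growing mode.
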